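# On the Discreteness of Minimax Priors in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "*4/3 law*" is a prediction about the prior behind the minimax strategy for sequential prediction under log loss. For a $d$-parameter model and $n$ observations, this prior is expected to consist of about $n^{2d/3}$ atoms, unless the model has a continuous symmetry. The law was recently proved for a scalar Gaussian mean. We study a Gaussian mean in dimension $d\ge2$, where the two halves of the prediction have opposite answers. The lower bound always holds: for every compact parameter set with nonempty interior, the prior has at least $cn^{2d/3}$ support points, and this order is optimal. The upper bound fails, and so does discreteness. For a typical convex parameter set, in the sense of Baire category, the prior has a nonzero atomless part for all large $n$. To prove this, we bound the ripples of the optimal mixture and decompose its second variation along flows tangent to the boundary. Both results also hold for the support vectors of the hard-margin one-class support vector machine with a Gaussian kernel.

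## 1 Introduction

In sequential prediction under log loss, the strategy with the smallest worst-case expected regret is a Bayes mixture. Its prior maximizes the mutual information between the parameter and the data [12]. The same prior is the finite-sample reference prior of Bayesian statistics [2, 3]. It converges to the Jeffreys prior as the sample size grows [5], but in one-parameter examples it is discrete at every finite sample size [2, 20, 23]. Discreteness has been proposed as a mechanism for model selection [16], and it motivates representing the prior by finitely many particles in deep learning [11].

Two general claims have been made about this prior. Mattingly, Transtrum, Abbott and Machta [16] state that it is "almost always discrete", with a finite number $K$ of atoms, the exception being an exact continuous symmetry. They also observe that the information satisfies $I\approx\frac34\log K$. Abbott and Machta [1, Section 4] conjecture that this law is "generic" in every dimension. With $d$ parameters and $n$ observations, it reads $K\asymp n^{2d/3}$. Their evidence for $d\ge2$ is the cube, where the problem factorizes, and one numerical example.

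In this work we examine both claims for a Gaussian mean restricted to a compact set $B\subset\mathbb R^d$. We first prove $K\ge cn^{2d/3}$ for every $B$ with nonempty interior. For a general $B$, the best earlier bound known to us is the entropy bound $K\ge e^I\asymp n^{d/2}$.

We then show that both claims are false for generic convex $B$ when $d\ge2$. Neither paper defines "generic", and we use Baire category, the standard notion for convex bodies. A typical convex body has no continuous symmetry, yet for all large $n$ its prior is not even a countable sum of atoms. We also give nondiscrete planar examples with real-analytic boundary and no continuous symmetry.

The failure comes from the boundary. We show that a positive amount of mass sits at boundary points where the regret is strictly convex along a tangent line. An atom at such a point can be cut in two by an arbitrarily small change of the parameter set.

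**Related work.** For $d=1$ our prior is the optimal input of the amplitude-constrained Gaussian channel. Smith [20] proved that it has finite support, and Dytso et al. [8] proved $\sqrt n\lesssim K\lesssim n$. Wang, Barletta and Dytso [22] raised the lower bound to $\sqrt{n\log n}$. They show that the optimal mixture is nearly flat, and then, following Ma, Wu and Yang [15], that a sparse mixture cannot be flat. Our lower bound has the same two steps. Firdaus, Barletta and Dytso [10] obtained the lower bound $n^{2/3}$, which is the case $d=1$ of our counting bound. The leading scalar asymptotics are determined in [24]; see also [25].

Much less is known for $d\ge2$. For a ball, the prior lives on finitely many concentric spheres [8, 19]. For a general compact set, the support is nowhere dense, Lebesgue-null and contained in finitely many lower-dimensional submanifolds [4, 7, 9]. These results neither decide discreteness nor count atoms.

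## 2 Problem setup

**Notation.** We write $\varphi_s$ for the density of $N(0,s\,\mathrm{Id})$ on $\mathbb R^d$, and $\varphi=\varphi_1$. The vector $G$ is standard Gaussian. The closed ball with center $x$ and radius $a$ is $D(x,a)$. For a matrix, $|\cdot|$ is the operator norm, and $W'$ is the Jacobian of a vector field $W$. Positive constants $c,C$ may change from line to line. They depend only on $d$ unless stated otherwise.

**Prediction under log loss.** Let $Y_1,\dots,Y_n$ be independent draws from $N(\theta,\mathrm{Id})$, with $\theta$ in a compact set $B$. A prediction strategy is a joint density $Q$ for the observations. The redundancy-capacity theorem [12] gives the minimax expected regret as

$$I_n(B):=\min_Q\max_{\theta\in B}\mathrm{KL}\big(N(\theta,\mathrm{Id})^{\otimes n}\,\|\,Q\big)=\max_{\theta\sim P}I(\theta;Y_1,\dots,Y_n).$$

The maximizing prior on $B$ is unique, and we call it the *minimax prior*. Its Bayes mixture is the minimax strategy. We denote the number of its support points, possibly infinite, by $K_n(B)$. A measure is *discrete* if it is a finite or countable sum of point masses.

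**Typical convex bodies.** A convex body is a compact convex set with nonempty interior. With the Hausdorff metric, convex bodies form a Baire space. A property holds for a *typical* body if it fails only on a countable union of nowhere dense sets. Bodies with such a property are dense. We use the following theorem.

**Proposition 2.1** (Klee [14]). *A typical convex body is strictly convex and has a $C^1$ boundary.*

## 3 Model

**Rescaling.** The statistic $\sqrt n\,\bar Y$ is sufficient. It is therefore enough to consider one observation $Y=X+G$, with $X$ in $\Theta=\sqrt n\,B$. Write $I(P)$ for the mutual information when $X\sim P$.

**Proposition 3.1** (Optimality conditions [4, 13, 20]). *Let $\Theta$ be nonempty and compact. Then $I$ has a unique maximizer $P_\Theta$ among probability measures on $\Theta$. A probability measure $P$ on $\Theta$ is this maximizer if and only if*

$$\mathrm{KL}\big(N(x,\mathrm{Id})\,\|\,\varphi*P\big)\le I(P)\quad\text{for all }x\in\Theta.$$

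*In that case equality holds on the support of $P$.*

**Normalization.** Let $S$ be the support of $P_\Theta$, and put

$$\mu=(2\pi e)^{d/2}e^{I(P_\Theta)}P_\Theta,\qquad p=\varphi*\mu,\qquad \ell=\log p,\qquad F=\varphi*\ell .$$

Then $F(x)$ is the minimax regret minus the regret at $x$, so

$$F\ge0\ \text{ on }\Theta,\qquad F=0\ \text{ on }S.\tag{3.1}$$

We compare $\mu$ with Lebesgue measure through

$$\nu=\mu-dx,\qquad u=\varphi*\nu=p-1.$$

The *depth* of a point is $t(x)=\operatorname{dist}(x,\Theta^c)$. We also write $r(x)=\operatorname{dist}(x,\Theta)$.

**Proposition 3.2** (Continuity). *If compact sets $\Theta_k$ converge to $\Theta$ in the Hausdorff metric, then $P_{\Theta_k}\to P_\Theta$ weakly. The corresponding functions $F$ converge locally uniformly with all derivatives.*

**Proposition 3.3** (Uniform bounds). *There is $C_0=C_0(d)$ such that the following hold for every $\Theta$.*

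*(a) $\mu(D(x,1))\le C$ for all $x$, and $\mu(D(x,C_0))\ge c$ for all $x\in\Theta$.*

*(b) $c\,e^{-(r+C_0)^2/2}\le p\le Ce^{-r^2/4}$ and $|\ell|+|F|\le C(1+r^2)$.*

*(c) The function $u$ is entire on $\mathbb C^d$, and $|u(x+iy)|\le Ce^{|y|^2/2}$.*

These two propositions are proved in Appendix E.

## 4 Main results: The 4/3 law is one-sided

**Theorem 4.1** (Lower bound for all parameter sets). *For every $d\ge1$, every compact $\Theta\subset\mathbb R^d$ and every $x\in\Theta$,*

$$\operatorname{dist}(x,S)\le C\,(1+t(x))^{-1/3}.$$

*Consequently, for every compact $B$ and every $n\ge 1$,*

$$K_n(B)\ \ge\ c\,n^{2d/3}\int_B\operatorname{dist}(\theta,B^c)^{d/3}\,d\theta .$$

**Remark** (Sharpness). For a box, Proposition 3.1 shows that the minimax prior is the product of the scalar ones. The scalar law [24] then gives $K_n\asymp n^{2d/3}$, so the exponent cannot be raised.

**Remark** (Information form). The Gaussian maximum-entropy bound gives $I_n(B)\le\frac d2\log n+O(1)$. Hence $I_n(B)\le\frac34\log K_n(B)+O(1)$ whenever $B$ has nonempty interior.

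**Theorem 4.2** (Nondiscreteness for typical parameter sets). *Let $d\ge2$. For a typical convex body $B\subset\mathbb R^d$ there is $n_0(B)$ such that, for every $n\ge n_0(B)$, the minimax prior has a nonzero atomless part on $\partial B$. In particular, it is not discrete and $K_n(B)=\infty$.*

Symmetry does not explain this. The bodies invariant under a nontrivial one-parameter group of isometries form a closed set that contains no polytope. That set is therefore nowhere dense.

A typical convex body is not very smooth. The next two results concern more familiar sets.

**Corollary 4.3** (No locally uniform upper bound). *Let $d\ge2$, let $B$ be a convex body and let $\varepsilon>0$. For all large $n$, the function $K_n$ is unbounded on the polytopes within Hausdorff distance $\varepsilon$ of $B$. The same holds for any other dense class of convex bodies.*

**Theorem 4.4** (Analytic examples). *For every $n\ge1$ there is a planar convex body, other than a disc, whose boundary is real-analytic with positive curvature and whose minimax prior is not discrete.*

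The arguments also apply to a kernel machine. Consider the hard-margin one-class support vector machine [18, 21] on a compact data set $B$, with kernel $k(x,x')=e^{-n|x-x'|^2/4}$. Here $n$ is a bandwidth parameter. The dual problem minimizes $\iint k\,dP\,dP$ over probability measures on $B$. The *support vectors* are the support points of the minimizer.

**Theorem 4.5** (One-class support vector machine). *Theorems 4.1 and 4.2 remain true when the minimax prior is replaced by this minimizer.*

The proofs have three steps. We first show that $p$ is extremely close to $1$ away from the boundary, which forces a finely spaced support. We next use this flatness to find mass at boundary points where $F$ is strictly concave along a tangent line. Finally, we show that for a typical body no such point is an atom.

## 5 Decomposition of the second variation

We begin with the flatness estimate. For $d=1$, flatness without a rate goes back to Zhang [23].

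**Lemma 5.1** (Flatness). *For every compact $\Theta$ and all $x,y\in\mathbb R^d$,*

$$|u(x+iy)|\le C\exp\big(-c\,t(x)^{2/3}+\tfrac34|y|^2\big).$$

For a convex body $\Theta$ with $C^1$ boundary, define

$$\Gamma_\Theta=\big\{x\in\partial\Theta:\ e^\top\nabla^2F(x)\,e<0\text{ for some }e\text{ tangent to }\partial\Theta\text{ at }x\big\}.$$

By (3.1), the Hessian $\nabla^2F$ is positive semidefinite at support points in the interior of $\Theta$. Thus, for a bounded Borel field $V$ that is tangent to $\partial\Theta$ at boundary points,

$$\int V^\top\nabla^2F\,V\,d\mu<0\quad\Longrightarrow\quad\mu(\Gamma_\Theta)>0.\tag{5.1}$$

We bound this integral by comparing $V$ with a smooth field $W$.

**Lemma 5.2** (Decomposition). *Let $V$ be a bounded Borel field on $\Theta$. Let $W$ be a smooth divergence-free field on $\mathbb R^d$ which, with its derivatives, grows at most polynomially. Put*

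$$\Delta(x,y)=V(x)-W(y),\qquad q(y)=\int\varphi(y-x)\,\Delta(x,y)\,d\mu(x).$$

*Then*

$$\int V^\top\nabla^2F\,V\,d\mu\ \le\ \underbrace{\int p\,\operatorname{tr}(W'W')\,dy}_{\text{volume term}}\ +\ \underbrace{\int\mathcal R\,dy}_{\text{remainder}},$$

*where*

$$\mathcal R(y)=\frac{(\operatorname{div}q)^2}{p}+2|\nabla\ell|\,|W'|\,|q|+|\nabla^2\ell|\int\varphi(y-x)\,|\Delta(x,y)|^2\,d\mu(x).$$

*Proof.* We have $\nabla\ell(y)=\mathbb E[X-y\mid Y=y]$ and $\nabla^2\ell(y)=\operatorname{Cov}(X\mid Y=y)-\mathrm{Id}$. These grow at most linearly. The functions $p,q$ and their derivatives have Gaussian decay, which justifies the integrations by parts below.

Use $\nabla^2F=\varphi*\nabla^2\ell$ and expand $V(x)=W(y)+\Delta(x,y)$. The left side becomes

$$\int p\,W^\top\nabla^2\ell\,W\,dy+2\int q^\top\nabla^2\ell\,W\,dy+\iint\varphi(y-x)\,\Delta^\top\nabla^2\ell(y)\,\Delta\,d\mu(x)\,dy.$$

Let $b=W\cdot\nabla\ell$. We have $p\nabla^2\ell=\nabla^2p-p\nabla\ell\,\nabla\ell^\top$. Since $\operatorname{div}W=0$, we also have $\sum_{i,j}\partial_i\partial_j(W_iW_j)=\operatorname{tr}(W'W')$. The first integral therefore equals

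$$\int p\operatorname{tr}(W'W')-\int p\,b^2.$$

Since $q\cdot\nabla b=q^\top\nabla^2\ell\,W+\nabla\ell^\top W'q$, the second term equals

$$-2\int b\operatorname{div}q-2\int\nabla\ell^\top W'q.$$

The claim follows from $-pb^2-2b\operatorname{div}q\le(\operatorname{div}q)^2/p$. ∎

**Choice of the fields.** Let $d\ge2$, and let $B$ be a convex body with $C^1$ boundary. Translate it so that $0$ is an interior point, and let $\Theta=LB$. Let $g(x)=\inf\{s>0:x\in sB\}$ be the gauge of $B$, and put $\psi=g^2/2$. The function $\psi$ is convex, $C^1$ and homogeneous of degree two. With $Ja=(-a_2,a_1,0,\dots,0)$, define

$$V_0=J\nabla\psi,\qquad W=\varphi*V_0,\qquad V=\begin{cases}V_0&\text{on }\partial\Theta,\\ W&\text{in the interior of }\Theta.\end{cases}\tag{5.2}$$

The matrix $J$ is antisymmetric, and $\partial\Theta$ is a level set of $\psi$. Hence $V$ is tangent to $\partial\Theta$ and $\operatorname{div}W=0$.

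**Lemma 5.3** (Size of the two terms). *For the fields (5.2), the following hold as $L\to\infty$.*

*(a) Volume term: $\int p\operatorname{tr}(W'W')\le-c_BL^d$ for some $c_B>0$.*

*(b) Remainder: $\int\mathcal R=o(L^d)$.*

Together with (5.1), this gives $\mu(\Gamma_\Theta)>0$ for large $L$. It remains to rule out atoms in $\Gamma_\Theta$. For a closed ball $D$, put

$$a_D(\Theta)=\max_{z\in D}P_\Theta(\{z\}).$$

**Lemma 5.4** (Splitting an atom). *Let $\Theta$ be a strictly convex body with $C^1$ boundary. Suppose that $P_\Theta$ has an atom in $\Gamma_\Theta$. Then, for some ball $D$ with rational center and radius, the function $a_D$ on convex bodies is discontinuous at $\Theta$.*

Appendix A derives Theorems 4.1, 4.2 and 4.4 and Corollary 4.3 from these lemmas. Lemmas 5.1, 5.3 and 5.4 are proved in Appendices B, C and D. Theorem 4.5 is proved in Appendix E.

## 6 Discussion and Outlook

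For the Gaussian mean, one half of the 4/3 law is universal. Away from the boundary, every parameter lies within $O(n^{-2/3})$ of the support of the minimax prior, although the data resolve only distances of order $n^{-1/2}$. The other half fails for typical convex parameter sets, where no countable mixture is exactly minimax once $n$ is large.

Several questions remain open. We do not know whether $K_n(B)=O(n^{2d/3})$ for a fixed triangle or a fixed noncircular ellipse. Corollary 4.3 shows only that such a bound cannot hold with a locally bounded constant. Our notion of genericity is topological, and we make no claim about randomly drawn bodies. We also do not treat non-Gaussian likelihoods.

**The role of dimension.** In one dimension, the zeros of the analytic function $F$ are isolated, which forces a finite support. In higher dimensions they can form a hypersurface that touches $\partial\Theta$ on an uncountable set. This affects computation. Suppose that $B$ is replaced by finer and finer grids, or by growing samples that become dense in it. By Proposition 3.2, the number of atoms or support vectors then tends to infinity in the setting of Theorem 4.2, even though $n$ is fixed.

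# Appendices

## A Proof of the main results

**Proof of Theorem 4.1.** Translate so that $x=0$, and write $t=t(0)$. If $t$ is bounded by a constant, the first claim follows from Proposition 3.3(a). We may therefore assume that $t$ is large.

We use a sign-constrained test function, as in linear programming bounds for packings [6]. Fix a nonzero real Schwartz function $\eta$ whose Fourier transform is supported in $D(0,\frac12)$. Put $T(z)=(C_1^2-|z|^2)\,\eta(z)^2$, with $C_1$ so large that $\int T>0$. Then $\hat T$ is supported in $D(0,1)$, and $T\le0$ outside $D(0,C_1)$.

Completing the square gives

$$\int e^{i\xi\cdot z}\varphi(z)\,d\nu(z)=e^{-|\xi|^2/2}\,u(i\xi).$$

Let $\lambda^2=c\,t^{2/3}$, with $c$ the constant of Lemma 5.1. For $|\xi|\le\lambda$, the right side has modulus at most $Ce^{-3\lambda^2/4}$. By Fourier inversion,

$$\Big|\int T(\lambda z)\,\varphi(z)\,d\nu(z)\Big|\le Ce^{-3\lambda^2/4}.$$

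On the other hand, $\lambda^d\int T(\lambda z)\varphi(z)\,dz\to\varphi(0)\int T>0$ as $\lambda\to\infty$. Thus $\int T(\lambda z)\varphi(z)\,d\mu(z)>0$ for large $t$. It follows that $S$ meets $D(0,C_1/\lambda)$, which is the first claim.

The depth is 1-Lipschitz, so the balls $D\big(s,C(1+t(s))^{-1/3}\big)$ with $s\in S$ cover $\Theta$. The integral of $t^{d/3}$ over each of these balls is at most $C$. Hence $\#S\ge c\int_\Theta t^{d/3}$. Substituting $\Theta=\sqrt n\,B$ gives the second claim. ∎

**Proof of Theorem 4.2.** Each $a_D$ is upper semicontinuous. Indeed, if $\Theta_k\to\Theta$ and $z_k\to z$ in $D$, then Proposition 3.2 and the portmanteau theorem give $\limsup P_{\Theta_k}(\{z_k\})\le P_\Theta(\{z\})$.

The discontinuity points of a bounded semicontinuous function form a countable union of nowhere dense sets. There are countably many rational balls. By Proposition 2.1 and Lemma 5.4, a typical body $\Theta$ therefore satisfies

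$$\partial\Theta\text{ is }C^1,\quad\text{and }P_\Theta\text{ has no atom in }\Gamma_\Theta.\tag{A.1}$$

Dilations are homeomorphisms of the space of convex bodies. So for a typical $B$, property (A.1) holds for all the bodies $\Theta=\sqrt n\,B$ at once.

Fix such a $B$. Lemmas 5.2 and 5.3 and implication (5.1) give $P_\Theta(\Gamma_\Theta)>0$ for all large $n$. The restriction of $P_\Theta$ to $\Gamma_\Theta$ is then nonzero and atomless. ∎

**Proof of Corollary 4.3.** Choose $B'$ within $\varepsilon/2$ of $B$ that satisfies the conclusion of Theorem 4.2, and fix $n\ge n_0(B')$. For any $N$, there are $N$ disjoint open balls with positive mass under its minimax prior. By Proposition 3.2, they keep positive mass for every body close enough to $B'$. ∎

**Proof of Theorem 4.4.** Let $\Theta_0$ be a disc centered at $0$. By uniqueness, its prior is rotation invariant and its function $F$ is radial. Let $m(y)=\mathbb E[X\mid Y=y]$. Then

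$$\int x\cdot\nabla F\,d\mu=\int\nabla p\cdot m\,dy=-\int p\,\operatorname{tr}\operatorname{Cov}(X\mid Y=y)\,dy<0,$$

because the prior is not a point mass. The gradient of $F$ vanishes at interior support points. Hence the boundary circle has positive mass and lies in the support. On that circle, $F=0$ and the radial derivative of $F$ is negative.

Choose a thin closed annulus $\mathcal A$ around the circle with the following properties.

1. The radial derivative of $F$ is negative on $\mathcal A$.
2. $F>0$ on the inner circle and $F<0$ on the outer circle.
3. On $\mathcal A$, we have $e^\top\nabla^2F\,e<0$ for unit vectors $e\perp\nabla F$.
4. The interior of $\mathcal A$ has positive prior mass.

For a radial function, property 3 follows from property 1. By Proposition 3.2, all four properties persist for convex bodies $\Theta$ close to $\Theta_0$. Choose such a $\Theta$ that satisfies (A.1), lies between the inner and outer discs, and is not a disc. From now on, $F$ refers to $\Theta$.

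A support point in $\mathcal A$ minimizes $F$ on $\Theta$ and has $\nabla F\ne0$. It therefore lies on $\partial\Theta$, with $\nabla F$ normal to the boundary. By property 3 it belongs to $\Gamma_\Theta$. Property 4 and (A.1) show that $P_\Theta$ is not discrete.

The function $F$ is real-analytic. By properties 1 to 3, its zero set in $\mathcal A$ is a simple closed analytic curve of positive curvature. This curve bounds a convex body $\Theta'\supset\Theta$ on which $F\ge0$. Proposition 3.1 gives $P_{\Theta'}=P_\Theta$.

If $\Theta'$ were a disc, its boundary would lie in the support, and hence in $\Theta$. This would force $\Theta=\Theta'$, contrary to our choice. Thus $\Theta'/\sqrt n$ is the required body. ∎

## B Flatness: Proof of Lemma 5.1

The proof is a weighted energy estimate of Caccioppoli type. The weight shifts the argument of $u$ slightly, and we control this shift by sampling on a grid.

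### B.1 A sampling inequality

The following is a variant of M. Riesz's interpolation formula, with a Gaussian multiplier as in [17].

**Lemma B.1.** *For each $\Omega\ge2$ there is a positive measure $\sigma$ on $\mathbb R^d$ with $\int e^{|z|^2/4}\,d\sigma\le C$ and the following property. For all $y\in\mathbb R^d$, $\delta\in(0,1]$ and $\zeta\in\mathbb C^d$ with $|\zeta|\le\delta/\Omega$,*

$$|u(y+\zeta)-u(y)|\le C\delta\int|u(y+z)|\,d\sigma(z)+Ce^{-\Omega^2/4}.$$

*Proof.* First let $f$ be entire on $\mathbb C$ with $|f(z)|\le Ce^{(\operatorname{Im}z)^2/2}$, and let $0<|\zeta|\le\delta/\Omega$. Put $z_k=(k+\frac12)\pi/\Omega$ for $k\in\mathbb Z$. Let $\sigma_1$ have mass $1$ at $0$ and mass $(k+\frac12)^{-2}e^{-z_k^2/2}$ at each $z_k$.

Apply the residue theorem in the strip $|\operatorname{Im}z|\le\Omega/2$ to

$$\frac{f(z)\,e^{-z^2/2}}{\cos\Omega z}\cdot\frac{\zeta}{z(z-\zeta)}.$$

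Close the contour along lines $\operatorname{Re}z=\pm j\pi/\Omega$, where $|\cos\Omega z|\ge1$. Their contribution vanishes as the integer $j$ tends to infinity.

On the two horizontal lines,

$$|f(z)e^{-z^2/2}|\le Ce^{\Omega^2/4-(\operatorname{Re}z)^2/2},\qquad|\cos\Omega z|\ge\sinh(\Omega^2/2),$$

and the second factor is bounded. The contour integral is therefore $O(e^{-\Omega^2/4})$.

Since $|z_k-\zeta|\ge(1-2/\pi)|z_k|$, the residue at $z_k$ has modulus at most $C\delta\,\sigma_1(\{z_k\})\,|f(z_k)|$. The residues at $\zeta$ and $0$ sum to $f(\zeta)e^{-\zeta^2/2}/\cos\Omega\zeta-f(0)$. Also $e^{\zeta^2/2}\cos\Omega\zeta=1+O(\delta)$. We obtain

$$|f(\zeta)-f(0)|\le C\delta\int|f|\,d\sigma_1+Ce^{-\Omega^2/4},\qquad|f(\zeta)|\le C\int|f|\,d\sigma_1+Ce^{-\Omega^2/4}.$$

In $d$ dimensions, pass from $y$ to $y+\zeta$ one coordinate at a time. Apply the first inequality to the coordinate being changed, and the second to those already changed. Proposition 3.3(c) supplies the growth bound uniformly. Since $\sigma_1(\{0\})=1$, the lemma follows with $\sigma=\sigma_1^{\otimes d}$. ∎

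### B.2 Real arguments

We show that

$$|u(x)|\le Ce^{-c\,t(x)^{2/3}}\qquad(x\in\mathbb R^d).\tag{B.1}$$

Translate so that $x=0$, and write $t=t(0)$. Let $\delta\in(0,1]$ be a constant to be chosen. Until it is chosen, no constant depends on it. Define $\Omega$ and $R$ by

$$R=2\Omega^2/\delta,\qquad t=R\,\Omega,\qquad\text{so that}\quad\Omega^3=\delta t/2.$$

Since $u$ is bounded, we may assume $\Omega\ge2$. Then $R\ge8$.

Let $\chi=\varphi_{R^2-1}$, $\gamma=\varphi_{R^2}$ and $s=1-R^{-2}$. We use two Gaussian identities:

$$\chi(x)\,\varphi(y-x)=\gamma(y)\,\varphi_s(sy-x),\qquad\varphi_{1-a^2}(x)=\mathbb E\,\varphi(x+iaG)\quad(0<a<1).\tag{B.2}$$

They give $\varphi*(\chi\nu)=\gamma\,\tilde u$, where

$$\tilde u(y)=\mathbb E\,u\big(y-y/R^2+iG/R\big),\qquad|\tilde u|\le C.$$

The ball $D(0,t)$ lies in $\Theta$. By (3.1) and Proposition 3.3(b),

$$\int\gamma\,\ell\,\tilde u\,dy=\int\chi F\,d\nu=-\int\chi F\,dx\le\int_{|x|>t}\chi\,|F|\,dx\le CR^2e^{-\Omega^2/4}.\tag{B.3}$$

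The same tail bound holds for $\int_{|y|>t}\gamma\,|\ell\,\tilde u|$.

Now let $|y|\le t$. When $|G|\le\Omega$, the shift in the definition of $\tilde u$ has length at most $2\Omega/R=\delta/\Omega$. By Proposition 3.3(c), the event $|G|>\Omega$ contributes at most $Ce^{-\Omega^2/4}$ to $|\tilde u(y)-u(y)|$. Lemma B.1 gives

$$|\tilde u(y)-u(y)|\le C\delta\int|u(y+z)|\,d\sigma(z)+Ce^{-\Omega^2/4}.$$

For these $y$ we also have

$$\frac{\gamma(y)}{\gamma(y+z)}\le\exp\Big(\frac{\Omega|z|}{R}+\frac{|z|^2}{2R^2}\Big)\le Ce^{|z|^2/2}.$$

Moreover, $c\le p\le C$ on $\Theta$, so $\ell u\ge cu^2$ and $|\ell|\le C|u|$ there.

Put $\mathcal E=\int\gamma u^2$. Applying the Cauchy–Schwarz inequality for each $z$ and integrating against $\sigma$, we get

$$\int_{|y|\le t}\gamma\,|\ell|\,|\tilde u-u|\le C\delta\,\mathcal E+Ce^{-\Omega^2/4}.$$

Combining this with (B.3) yields

$$c\,\mathcal E\le\int_{|y|\le t}\gamma\,\ell\,u+Ce^{-\Omega^2/4}\le C\delta\,\mathcal E+CR^2e^{-\Omega^2/4}.$$

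Fix $\delta$ small enough to absorb the first term on the right. Then $\mathcal E\le CR^2e^{-\Omega^2/4}$.

By Proposition 3.3(c), both $u$ and $\nabla u$ are bounded on $\mathbb R^d$. Integrating over a ball of radius $c|u(0)|$ gives $|u(0)|^{d+2}\le CR^d\mathcal E$. Since $R\asymp\Omega^2\asymp t^{2/3}$, this proves (B.1).

### B.3 Complex arguments

Fix $x$ and $y\ne0$, and put $f(z)=u(x+zy/|y|)\,e^{-z^2/2}$. On the real axis, $|f|\le Ce^{-c\,t(x)^{2/3}}$. This follows from (B.1) when $|z|\le t(x)/2$, and from the Gaussian factor otherwise. Everywhere, $|f(z)|\le Ce^{(\operatorname{Im}z)^2}$.

Hadamard's three-lines theorem on the strip $0\le\operatorname{Im}z\le2|y|$, evaluated at $z=i|y|$, gives

$$|u(x+iy)|\le C\exp\big(-c\,t(x)^{2/3}+\tfrac32|y|^2\big).$$

Take the geometric mean of this bound and Proposition 3.3(c), with weights $\frac14$ and $\frac34$. This proves Lemma 5.1. ∎

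We record a consequence. By (B.2), the function $v=\varphi_{1/2}*\nu$ equals $\mathbb E\,u(\cdot+iG/\sqrt2)$. The bound of Lemma 5.1 is integrable in this expectation because $\frac38<\frac12$. Cauchy's estimates then give, on $\mathbb R^d$,

$$|\nabla u|+|\nabla^2u|+|v|+|\nabla v|\le Ce^{-c\,t^{2/3}}.\tag{B.4}$$

## C Second variation: Proof of Lemma 5.3

In this appendix, constants may depend on $B$ but not on $L$.

### C.1 Volume term: Proof of Lemma 5.3(a)

Let $\Psi=\varphi*\psi$ and $H=\nabla^2\Psi\succeq0$. Then $W'=JH$, and

$$\operatorname{tr}(W'W')=-2\,(H_{11}H_{22}-H_{12}^2)\le0.$$

Since $p\ge c$ on $\Theta$, it suffices to show that $\int_\Theta(H_{11}H_{22}-H_{12}^2)\ge cL^d$.

Choose $a>0$ with $D(0,2a)\subset B$. We have $c|y|^2\le\Psi(y)\le C(1+|y|^2)$. Write $y=(y',y'')\in\mathbb R^2\times\mathbb R^{d-2}$. For a small fixed $\varepsilon\le a$ and all large $L$,

$$\Psi(y',y'')-\Psi(0,y'')\ge cL^2\qquad\text{when }|y'|=aL\text{ and }|y''|\le\varepsilon L.$$

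Fix such a $y''$. For each $\xi\in\mathbb R^2$ with $|\xi|<cL/a$, the function $\Psi(y',y'')-\xi\cdot y'$ attains its minimum over $|y'|\le aL$ in the interior. The image of this disc under $\nabla_{y'}\Psi$ therefore has area at least $cL^2$.

The Jacobian determinant of that map is $H_{11}H_{22}-H_{12}^2$. By the area formula, its integral over the disc is at least $cL^2$. Integrating over $|y''|\le\varepsilon L$ proves the claim. ∎

### C.2 Oscillation of the field

We measure the variation of $\nabla\psi$ near $y$ by

$$h(y)=\int e^{-|z|}\beta_y(z)\,dz,\qquad\beta_y(z)=\psi(y+z)-\psi(y)-\nabla\psi(y)\cdot z\ge0.$$

**Lemma C.1.** *Let $A_k=\{k\le g<k+1\}$ for integers $k\ge0$.*

*(a) $|\nabla\psi(y+z)-\nabla\psi(y)|\le Ce^{|z|}h(y)$.*

*(b) $h$ is locally bounded, and $h(y)=o(|y|)$ as $|y|\to\infty$.*

*(c) $\int_{A_k}h\le C(1+k)^{d-1}$.*

*Proof.* (a) The function $\beta_y$ is convex and nonnegative. If $e$ is a unit vector in the direction of $\nabla\beta_y(z)$, then $|\nabla\beta_y(z)|\le\beta_y(z+e)$. By Jensen's inequality, this is at most the average of $\beta_y$ over $D(z+e,1)$. That average is at most $Ce^{|z|}h(y)$.

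(b) Convexity gives $\beta_y(z)\le|z|\,|\nabla\psi(y+z)-\nabla\psi(y)|$. Since $|\nabla\psi(x)|\le C|x|$, the function $h$ is locally bounded. By homogeneity, with $\hat y=y/|y|$,

$$\frac{h(y)}{|y|}\le\int e^{-|z|}\,|z|\,\big|\nabla\psi(\hat y+z/|y|)-\nabla\psi(\hat y)\big|\,dz.$$

The right side tends to zero by dominated convergence, since $\nabla\psi$ is uniformly continuous on compact sets.

(c) Let $\omega$ be the distributional Laplacian of $\psi$. It is a locally finite positive measure, and convexity gives $\partial_z^2\psi\le|z|^2\omega$ for the second derivative along $z$. Homogeneity gives $\omega(sB)=s^d\omega(B)$ for $s>0$. Writing a second difference as an integral of second derivatives, we get

$$\int_{A_k}\big(\beta_y(z)+\beta_y(-z)\big)\,dy\le|z|^2\int_{-1}^1\omega(A_k+sz)\,ds.$$

The gauge is Lipschitz, so $A_k+sz\subset\{k-C|z|\le g\le k+1+C|z|\}$. This set has $\omega$-measure at most $C(1+|z|)^d(1+k)^{d-1}$. Integrating against $e^{-|z|}$ proves (c). ∎

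Apply part (a) to $V_0$ and average against $\varphi$ and $\nabla\varphi$. This gives

$$|V_0(x)-W(y)|+|W(x)-W(y)|\le Ce^{|x-y|}h(y),\qquad|W'(y)|\le Ch(y).\tag{C.1}$$

In particular, $|\Delta(x,y)|\le Ce^{|x-y|}h(y)$.

### C.3 Remainder: Proof of Lemma 5.3(b)

We claim that

$$\mathcal R(y)\le C\,h(y)^2\exp\big(-c\,|g(y)-L|^{2/3}\big).\tag{C.2}$$

Given this, parts (b) and (c) of Lemma C.1 finish the proof:

$$\int\mathcal R\le C\sum_{k\ge0}e^{-c|k-L|^{2/3}}(1+k)^{d-1}\sup_{A_k}h=o(L^d).$$

To prove (C.2), define the posterior moment

$$M(y)=\frac1{p(y)}\int\varphi(y-x)\,e^{2|x-y|}\,d\mu(x).$$

Split the integral at $|x-y|=2(r(y)+C_0)$. The inner part is at most $e^{4(r+C_0)}p$. By Proposition 3.3, the outer part is at most $Ce^{-(r+C_0)^2/2}\le Cp$. Hence $M\le Ce^{4r}$.

The posterior formulas for the derivatives of $\ell$ give $|\nabla\ell|+|\nabla^2\ell|\le CM$. Since $\operatorname{div}W=0$,

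$$\operatorname{div}q(y)=\int\nabla\varphi(y-x)\cdot\Delta(x,y)\,d\mu(x).\tag{C.3}$$

By (C.1), we therefore have

$$|q|+|\operatorname{div}q|\le CpMh,\qquad\int\varphi(y-x)\,|\Delta|^2\,d\mu(x)\le CpMh^2.\tag{C.4}$$

**Case 1, $y\notin\Theta$.** The bounds above give

$$\mathcal R\le CpM^2h^2\le Ce^{-r^2/4+8r}h^2.$$

The gauge is Lipschitz, so $r(y)\ge c\,(g(y)-L)$. This proves (C.2) in this case.

**Case 2, $y\in\Theta$.** Here $c\le p\le C$, $M\le C$ and $t(y)\ge c\,(L-g(y))$. By (B.4), we have $|\nabla\ell|+|\nabla^2\ell|\le Ce^{-c\,t(y)^{2/3}}$. Together with (C.1) and (C.4), this bounds the last two terms of $\mathcal R$ as required.

It remains to bound $\operatorname{div}q$. In (C.3), replace $V(x)$ by $W(x)$. The two fields differ only on $\partial\Theta$, where $|x-y|\ge t(y)$. By (C.1), the error is at most $Ch(y)e^{-t(y)^2/4}$.

Next replace $\mu$ by $\nu$. This changes nothing, because

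$$\int\nabla\varphi(y-x)\cdot\big(W(x)-W(y)\big)\,dx=(\varphi*\operatorname{div}W)(y)=0.$$

Now use the identities

$$W(x)-W(y)=\int\varphi(x-z)\big(V_0(z)-W(y)\big)\,dz$$

and

$$\int\varphi(y-x)\,\varphi(x-z)\,d\nu(x)=\varphi_2(y-z)\,v\Big(\frac{y+z}2\Big).$$

They show that

$$\int\nabla\varphi(y-x)\cdot\big(W(x)-W(y)\big)\,d\nu(x)=\int\big(V_0(z)-W(y)\big)\cdot\nabla_y\Big[\varphi_2(y-z)\,v\Big(\frac{y+z}2\Big)\Big]dz.$$

We have $t(\frac{y+z}2)^{2/3}\ge t(y)^{2/3}-|y-z|^{2/3}$. By (B.4) and (C.1), the last integral has modulus at most $Ch(y)e^{-c\,t(y)^{2/3}}$. This bounds the first term of $\mathcal R$ and completes the proof of (C.2). ∎

## D Splitting an atom: Proof of Lemma 5.4

We pull the two halves of $\Theta$ slightly apart and rotate the cut across the atom. The support cannot enter the gap, so at some angle the mass is shared equally between the two sides.

Let $x\in\Gamma_\Theta$ be an atom of mass $w$. Let $e$ be a unit tangent vector with $e^\top\nabla^2F(x)\,e<0$. Write $\mathbf n(z)$ for the outer unit normal of $\Theta$, and put

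$$e_\tau=e+\tau\,\mathbf n(x),\qquad H_\tau^\pm=\{z\in\partial\Theta:\ \pm\,\mathbf n(z)\cdot e_\tau\ge0\}.$$

The sets $H_\tau^\pm$ are compact. Choose $\tau_0\in(0,1)$ small, and then a small open ball $U$ around $x$, so that the following hold.

1. $e_\tau^\top\nabla^2F\,e_\tau<0$ on $\overline U$ for all $|\tau|\le\tau_0$.
2. $\overline U$ is disjoint from $H^-_{\tau_0}$ and from $H^+_{-\tau_0}$.
3. $P_\Theta(U)<\frac32w$.

The second condition can be met because $\mathbf n(x)\cdot e_\tau=\tau$. Choose a rational closed ball $D$ with $x\in D\subset U$, and a continuous function $f$ with $1_D\le f\le1_U$.

Consider the convex bodies

$$\Theta_{\varepsilon,\tau}=\Theta+[-\varepsilon,\varepsilon]\,e_\tau,\qquad|\tau|\le\tau_0,$$

with priors $P_{\varepsilon,\tau}$ and functions $F_{\varepsilon,\tau}$. They lie within $2\varepsilon$ of $\Theta$. By Proposition 3.2, for all small $\varepsilon$ and all $|\tau|\le\tau_0$, the function $F_{\varepsilon,\tau}$ is strictly concave along $e_\tau$ in $U$, and $\int f\,dP_{\varepsilon,\tau}<\frac32w$. Fix such an $\varepsilon$.

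**The support avoids the gap.** A support point in $U$ minimizes $F_{\varepsilon,\tau}$ on $\Theta_{\varepsilon,\tau}$. By strict concavity, it is an endpoint of the chord of $\Theta_{\varepsilon,\tau}$ through it in direction $e_\tau$.

That chord is a chord $[z^-,z^+]$ of $\Theta$, possibly a single point, extended by $\varepsilon e_\tau$ at both ends. Since $\partial\Theta$ is $C^1$, we have $z^\pm\in H_\tau^\pm$. The support point therefore lies in one of the sets

$$E_\tau^+=H_\tau^++\varepsilon e_\tau,\qquad E_\tau^-=H_\tau^--\varepsilon e_\tau.$$

These sets are disjoint. Otherwise $z+2\varepsilon e_\tau\in\Theta$ for some $z\in\partial\Theta$ with $\mathbf n(z)\cdot e_\tau\ge0$, which contradicts strict convexity.

**The mass crosses continuously.** Put

$$m^\pm(\tau)=\int_{E_\tau^\pm}f\,dP_{\varepsilon,\tau}.$$

The sets $\{(\tau,z):|\tau|\le\tau_0,\ z\in E_\tau^\pm\}$ are compact, and $P_{\varepsilon,\tau}$ is weakly continuous in $\tau$. By the portmanteau theorem, $m^+$ and $m^-$ are upper semicontinuous. Their sum is $\int f\,dP_{\varepsilon,\tau}$, which is continuous. Hence both are continuous.

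For small $\varepsilon$, condition 2 gives $m^-(\tau_0)=0$ and $m^+(-\tau_0)=0$. By the intermediate value theorem, some $\tau$ satisfies

$$m^+(\tau)=m^-(\tau)<\tfrac34w.$$

Every atom in $D$ lies in $E^+_\tau$ or in $E^-_\tau$, so $a_D(\Theta_{\varepsilon,\tau})<\frac34w$. Since $a_D(\Theta)\ge w$ and $\varepsilon$ is arbitrarily small, $a_D$ is discontinuous at $\Theta$. ∎

## E Miscellaneous results

**Proof of Proposition 3.2.** For probability measures $P$ supported in a fixed ball,

$$ce^{-|y|^2}\le(\varphi*P)(y)\le Ce^{-|y|^2/4},$$

with constants depending on the ball. Weak convergence of $P$ implies pointwise convergence of $\varphi*P$. By dominated convergence, $I(P)$ is weakly continuous. So are $\varphi*\log(\varphi*P)$ and its derivatives, locally uniformly.

Every probability measure on $\Theta$ is a weak limit of probability measures on $\Theta_k$. Hence every limit point of $P_{\Theta_k}$ is a maximizer on $\Theta$. By uniqueness it equals $P_\Theta$. ∎

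**Proof of Proposition 3.3.** As in [22], we use that $\ell(y)+|y|^2/2$ is convex. Jensen's inequality gives $F\ge\ell-d/2$, so $p\le e^{d/2}$ on $S$. Hence $\mu(D(s,2))\le C$ for $s\in S$. This bounds the mass of every unit ball.

For $x\in\Theta$, Jensen's inequality also gives $0\le F(x)\le\log(\varphi_2*\mu)(x)$. Thus $(\varphi_2*\mu)(x)\ge1$. By the bound on unit balls, the mass outside $D(x,C_0)$ contributes at most $\frac12$ to this convolution if $C_0$ is large. This proves (a).

The lower bound on $p(y)$ follows from (a), applied at a point of $\Theta$ nearest to $y$. The upper bound follows from

$$p(y)\le Ce^{-r(y)^2/4}\int e^{-|y-x|^2/4}\,d\mu(x).$$

These bounds give $|\ell|\le C(1+r^2)$, and averaging gives the same bound for $F$. Finally, (c) follows from (a) and the identity $|\varphi(x+iy)|=\varphi(x)e^{|y|^2/2}$. ∎

**Proof of Theorem 4.5.** After rescaling, the dual problem minimizes $\|\varphi*P\|_2^2$ over probability measures on $\Theta=\sqrt n\,B$. This functional is weakly continuous and strictly convex, so it has a unique minimizer $P_\Theta$. Put

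$$\mu=P_\Theta/\|\varphi*P_\Theta\|_2^2,\qquad p=\varphi*\mu,\qquad\ell=p-1,\qquad F=\varphi*\ell=\varphi_2*\mu-1.$$

The first-order conditions are exactly (3.1). Proposition 3.2 holds by the same argument. So does Proposition 3.3, since now $\varphi_2*\mu=1$ on $S$ and $\varphi_2*\mu\ge1$ on $\Theta$. Appendix B needs only these facts and the inequalities $\ell u\ge cu^2$ and $|\ell|\le C|u|$, which are immediate because $\ell=u$.

In Lemma 5.2, use $p\nabla^2\ell=\nabla^2(p^2/2)-\nabla\ell\,\nabla\ell^\top$. The volume term becomes $\frac12\int p^2\operatorname{tr}(W'W')$. The first term of $\mathcal R$ becomes $(\operatorname{div}q)^2$, which is at most $C(\operatorname{div}q)^2/p$.

We still have $p\ge c$ on $\Theta$ and $|\nabla\ell|+|\nabla^2\ell|\le CM$, so Appendix C applies. Appendix D and the proofs of Theorems 4.1 and 4.2 are unchanged. ∎
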